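# How Often Must Particles Be Regenerated? Optimal Likelihood Ascent by Particle Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a state-space model is commonly maximised by running a sequential Monte Carlo (SMC) algorithm at every iteration of gradient ascent or EM. Importance weights let one set of particles serve many iterations. This paper determines, up to constant factors, how many runs such recycling can save. Suppose that the complete-data score is $L$-Lipschitz in the parameter and that the initial log-likelihood is within $\Delta$ of its supremum. In the worst case, gradient ascent and EM take of order $L\Delta/\varepsilon^2$ runs to reach a score of norm $\varepsilon$. We give an algorithm that takes $O\big(1+\Delta\sqrt L/(\varepsilon\sqrt{\log N})\big)$ runs, when each run is as accurate as $N$ independent draws and $N$ exceeds a polynomial threshold. It needs no concavity and no condition on the importance weights, because a failure of the weights certifies a large likelihood gain at an extrapolated parameter value. We also prove that no simulation algorithm improves on this rate, including the factor $\sqrt{\log N}$. The lower bound holds for every $\Delta$ in high dimension, and already with four parameters when $\Delta\le\log N$.

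## 1 INTRODUCTION

A state-space model explains a time series $y_{0:T}$ through a hidden Markov chain,
$$x_t\mid x_{t-1}\sim f_\theta(\cdot\mid x_{t-1}),\qquad y_t\mid x_t\sim g_\theta(\cdot\mid x_t),\tag{1}$$
where $\theta\in\mathbb R^d$ is unknown and both densities may depend on $t$. The log-likelihood $l(\theta)=\log p_\theta(y_{0:T})$ rarely has a closed form. An SMC run returns weighted paths, or particles, that approximate the smoothing distribution $\pi_\theta=p_\theta(\cdot\mid y_{0:T})$. They estimate the score through Fisher's identity,
$$\nabla l(\theta)=\pi_\theta(S_\theta),\qquad S_\theta(x_{0:T})\triangleq\nabla\log p_\theta(x_{0:T},y_{0:T}).\tag{2}$$
In gradient ascent and EM, each new parameter value calls for a new run.

Gao, Li and Chen (2025) reduce the number of runs by reweighting the particles generated at $\theta$ with
$$a_\theta(\theta',x_{0:T})\triangleq p_{\theta'}(x_{0:T},y_{0:T})/p_\theta(x_{0:T},y_{0:T}).$$
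Their offline algorithm climbs the reweighted likelihood until the effective sample size (ESS) falls below a threshold. Their semi-online algorithm renews its particles by a similar rule. Both are meant for models in which simulation costs much more than reweighting. The savings are shown experimentally, while the theory concerns score estimates as the particle size grows. This leaves open how many runs are needed when particles are recycled in the best possible way.

We answer this for the usual goal in nonconcave problems, an *$\varepsilon$-stationary point*, meaning a $\theta$ with $\|\nabla l(\theta)\|\le\varepsilon$. In the ranges given in Section 3, the optimal number of runs is of order
$$1+\frac{\Delta\sqrt L}{\varepsilon\sqrt{\log N}}.\tag{3}$$
The result has three parts. First, a new algorithm attains (3), so recycling replaces $\varepsilon^{-2}$ runs by $\varepsilon^{-1}$. Second, in high dimension no algorithm does better, even if every particle may be simulated at its own parameter value. Third, when each run uses one parameter value and $\Delta\le\log N$, no algorithm does better even with only four parameters.

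**Notations.** We write $x=x_{0:T}$, $y=y_{0:T}$ and $\pi(h)=\int h\,d\pi$. The data are fixed throughout. Norms are Euclidean, and $c,C,C_0$ are positive absolute constants. The normalised accuracy is $\eta\triangleq\varepsilon/\sqrt L$, and we always take $0<\eta\le1$. Rescaling $\theta$ by $\sqrt L$ reduces every statement to $L=1$ and $\varepsilon=\eta$.

### 1.1 Maximum Likelihood Estimation by Repeated Simulation

We make one assumption on the model and one on the particle generator.

**Assumption A.** The set of paths with $p_\theta(x,y)>0$ does not depend on $\theta$. For each such path, $\theta\mapsto S_\theta(x)$ is $L$-Lipschitz on $\mathbb R^d$. The initial value satisfies $\sup l-l(\theta_0)\le\Delta$, where $\Delta\ge1$.

**Assumption B.** A run at $\theta$ returns a weighted particle measure $\hat\pi$. If $l(\theta)\ge l(\theta_0)-1$, then conditionally on the past, for every measurable $|h|\le1$ and $t>0$,
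$$P\big(|\hat\pi(h)-\pi_\theta(h)|>t\big)\le2e^{-nt^2/2}.$$

For $N$ independent draws, Hoeffding's inequality gives $n=N$. For the bootstrap filter with bounded positive observation densities, $n$ is proportional to $N$ (Appendix A).

Assumption A and Jensen's inequality give $l(\theta+u)\ge l(\theta)+u\cdot\nabla l(\theta)-L\|u\|^2/2$. Exact gradient ascent with step $1/L$ therefore finds an $\varepsilon$-stationary point within $2L\Delta/\varepsilon^2$ iterations, as does EM (Dempster et al., 1977). Section 4.1 shows that this order is attained. Guarantees for stochastic score ascent in state-space models are of order $\varepsilon^{-4}$ iterations up to logarithms (Cardoso et al., 2023). Methods that use $p$ derivatives of an objective with a Lipschitz $p$th derivative take $\varepsilon^{-1-1/p}$ rounds (Birgin et al., 2017). That rate is optimal for derivative oracles, even with parallel queries (Carmon et al., 2020a; Zhou et al., 2025). The rate (3) is faster for every $p$ and needs no higher derivatives.

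Reweighting samples across parameter values goes back at least to Geyer and Thompson (1992). Levine and Casella (2001) used it in Monte Carlo EM, and Cuin et al. (2026) combine it with Markov moves of the particles. Capping weights was studied by Ionides (2008), and the logarithmic reach of importance sampling by Chatterjee and Diaconis (2018). The closest complexity results concern convex optimisation, where reweighted Gaussian samples describe a smoothed objective on a ball (Bubeck et al., 2019; Carmon et al., 2023) and optimal rates for ball oracles are known (Carmon et al., 2020b). There the sampling law is a known Gaussian. Here $\pi_\theta$ is unknown and may have modes that no particle has visited.

Our lower bounds adapt two established devices: chains of hidden vectors (Carmon et al., 2020a) and hidden paths (Aldous, 1983; Vavasis, 1993; Bubeck and Mikulincer, 2020).

## 2 NEW ALGORITHM

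### 2.1 What a Small ESS Reveals

Fix $\theta$ and write $a_u(x)=a_\theta(\theta+u,x)$. Assumption A gives $a_u^2\le e^{L\|u\|^2}a_{2u}$. Hence the population ESS, as a fraction of the particle size, satisfies
$$\frac{\pi_\theta(a_u)^2}{\pi_\theta(a_u^2)}\ge\exp\big\{2l(\theta+u)-l(\theta)-l(\theta+2u)-L\|u\|^2\big\}.\tag{4}$$
For Gibbs distributions, the corresponding identity is used to design annealing schedules (Štefankovič et al., 2009).

We use (4) as a dichotomy. If a short step $u$ does not lower the likelihood, then either its weights are reliable or the likelihood at $\theta+2u$ is much higher. An algorithm that detects a failure of importance sampling should therefore go *further* in the same direction.

### 2.2 Gradient Ascent with Extrapolation

Take $L=1$. Choose a failure probability $\alpha\in(0,1/2]$ and a number $b\ge1$, which controls how far one set of particles is used. Put
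$$\lambda=10+\log\frac{d\Delta}{\alpha\eta},\qquad q=1+\lceil\lambda/b\rceil,\qquad\rho=\sqrt{b/q},$$
$$M=e^{3b},\qquad G=8\sqrt{d+\Delta+\lambda+b},\qquad I=\lceil40MG^2\rho/\eta\rceil.$$
Let $\chi(a)=a$ for $a\le M$ and $\chi(a)=2M-M^2/a$ for $a>M$. Given particles $\hat\pi$ generated at $\theta$, we estimate the likelihood ratio $e^{l(\theta+u)-l(\theta)}$ by
$$\hat Z(u)\triangleq\hat\pi\big(\chi(a_u)\,\mathbf 1\{\|S_\theta\|\le G\}\big).\tag{5}$$

---

**Algorithm 1** Gradient ascent with particle importance sampling and extrapolation

Set $\theta=\theta_0$.

1. **Renewing.** Generate particles at $\theta$, form (5), and set $u=0$.
2. **Ascent.** Repeat the following $I$ times. If $\|\nabla\hat Z(u)\|\le\eta\hat Z(u)/4$, go to step 3. Otherwise move $u$ a distance $\rho/I$ in the direction of $\nabla\hat Z(u)$. If all $I$ moves are made, set $\theta\leftarrow\theta+u$ and go to step 1.
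3. **Checking.** Generate particles $\hat\pi'$ at $\theta'=\theta+u$. If $\|\hat\pi'(S_{\theta'}\mathbf 1\{\|S_{\theta'}\|\le G\})\|\le3\eta/4$, output $\theta'$.
4. **Extrapolation.** Otherwise set $\theta\leftarrow\theta+qu$ and go to step 1.

---

Since $\chi(a)\le a$, a gain in $\hat Z$ is a true gain up to a small sampling error. A stationary point of $\hat Z$, however, can be false because of an unvisited mode. Step 3 detects this and step 4 turns it into progress. For $b\ge\lambda$ we have $q=2$, as in (4).

## 3 OPTIMALITY PROPERTY

**Theorem 1.** *Suppose that Assumptions A and B hold with*
$$n\ge e^{Cb}\,d(d+\Delta+\lambda)\lambda^2/\eta^2.\tag{6}$$
*With probability at least $1-\alpha$, Algorithm 1 outputs an $\varepsilon$-stationary point after at most*
$$2+\frac{64\Delta}{\eta}\cdot\frac{\sqrt{2b+\lambda}}{b}$$
*runs. In particular, if $n\ge(d\Delta/(\alpha\eta))^C$, then $b=c\log n$ gives at most $2+C\Delta/(\eta\sqrt{\log n})$ runs.*

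The improved exponent does not depend on using a large particle size. Fix $d,\Delta,\alpha$ and take $b=1$. Up to logarithms, the algorithm then uses $\eta^{-1}$ runs of size $\eta^{-2}$, which is the usual size for estimating a single score to accuracy $\eta$.

For the lower bounds we allow a broad class of competitors.

**Definition 1.** A *simulation algorithm* knows $d,L,\Delta,\varepsilon$ and $\theta_0$. It may be randomised and has unlimited computing power. In each run it chooses $\theta$ using everything seen so far. It receives $N$ independent pairs, each consisting of an exact draw from $\pi_\theta$ and an independent draw from the prior law of the path. For each draw $x$ it also receives the entire function $\theta'\mapsto p_{\theta'}(x,y)$. A *parallel* simulation algorithm may choose a separate $\theta$ for each pair at the start of the run. An algorithm is *valid* if, on every model satisfying Assumption A, it outputs an $\varepsilon$-stationary point with probability at least $1/2$.

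**Theorem 2.** *Let $N\ge2\Delta/\eta$ and $d\ge C\Delta\sqrt{\log N}/\eta$. If a valid parallel simulation algorithm uses at most $K$ runs, then*
$$K+1\ge\frac{c\Delta}{\eta\sqrt{\log N}}.$$

**Theorem 3.** *Let $N\ge2\Delta/\eta$ and $d\ge4$. If a valid simulation algorithm uses at most $K$ runs, then*
$$K+1\ge\frac{c\Delta}{\eta\sqrt{\Delta+\log N}}.$$

Let $K^\star$ be the smallest worst-case number of runs of a valid simulation algorithm. Taking $\alpha=1/2$ in Theorem 1 gives the main conclusion.

**Corollary 1.** *Let $N\ge(2d\Delta/\eta)^C$. If $d\ge C\Delta\sqrt{\log N}/\eta$, or if $d\ge4$ and $\Delta\le\log N$, then*
$$c\Big(1+\frac{\Delta\sqrt L}{\varepsilon\sqrt{\log N}}\Big)\le1+K^\star\le C\Big(1+\frac{\Delta\sqrt L}{\varepsilon\sqrt{\log N}}\Big).$$

The proofs are in the supplementary materials. In the hard models, $X_0\sim N(\theta,I_d/L)$ and only the first observation is informative. A bootstrap filter can then be reproduced from the prior draws in Definition 1, and online updates between renewals bring no further information. The lower bounds therefore also apply to the renewals of semi-online bootstrap algorithms, including that of Gao et al. (2025).

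## 4 EXAMPLES

### 4.1 A Location Model on Which EM Is Slow

Let $X_0\sim N(\theta,1)$ and $g(y_0\mid x)=e^{-2\eta|x-D|}$, where $D=\Delta/(2\eta)-1\ge3$, and start at $\theta_0=0$. Then $L=1$, $l\le0$ and $l(0)\ge-\Delta$ by Jensen's inequality. EM coincides with unit-step gradient ascent, and
$$l'(\theta)=2\eta\{1-2\pi_\theta(X_0>D)\}.$$
The density of $\pi_\theta$ is proportional to the $N(\theta+2\eta,1)$ density times $e^{-4\eta(x-D)_+}$. For $\theta\le D-3$ this gives $\pi_\theta(X_0>D)<1/4$, so $l'(\theta)>\eta$. Each iteration moves at most $2\eta$. Both methods thus need at least $(D-3)/(2\eta)\approx\Delta/(4\eta^2)$ iterations, even with exact expectations.

### 4.2 Regression with Auto-regressive Latent Noise

Let $X_t=z_t^\top\theta+U_t$, where $U$ is a Gaussian auto-regression with known nonsingular covariance $\Sigma$. Let the observation density be bounded, positive and free of $\theta$. This includes trend estimation in the Poisson auto-regressive model, as well as heavy-tailed or multimodal observation densities. The complete-data Hessian is $-Z^\top\Sigma^{-1}Z$, where $Z$ has rows $z_t^\top$. Theorem 1 applies to the bootstrap filter with $L=\|Z^\top\Sigma^{-1}Z\|$, for every data set.

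### 4.3 Weakly Identified Parameters

Suppose also that $\|\nabla l\|^2\ge2\mu(\sup l-l)$, and let $\kappa=L/\mu\ge\Delta$. A large $\kappa$ describes a likelihood much flatter than the complete-data likelihood. The standard EM bound for coming within one unit of the maximum is of order $\kappa\log(2\Delta)$.

Restart Algorithm 1 with $\Delta_j=2^{-j}\Delta$ and $\varepsilon_j^2=\mu\Delta_j$, for as long as $\Delta_j\ge1$. Each restart halves the bound on the gap. For $n$ above a polynomial in $d$, $\kappa$ and $1/\alpha$, the total is $O\big(\log(2\Delta)+\sqrt{\kappa\Delta/\log n}\big)$ runs with probability $1-\alpha$. Recycling thus replaces $\kappa$ by $\sqrt\kappa$ without concavity.

## 5 CONCLUSIONS

Recycling particles reduces the worst-case number of runs from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$, and no simulation algorithm can lower this exponent. More particles save exactly a further factor $\sqrt{\log N}$. The optimal algorithm uses each particle set over a distance of order $\sqrt{\log N/L}$ and extrapolates when the weights fail.

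**LIMITATIONS.** The results concern worst-case stationarity, and models with more structure can be easier. We count runs. The number of reweighting operations is polynomial but has not been optimised, and no numerical study is reported. The constant relating $n$ to the size of a particle filter can be exponential in $T$ without mixing. Algorithm 1 needs bounds on $L$ and $\Delta$, and Assumption A excludes, for example, an unknown variance of an unbounded Gaussian state. In fixed dimension with $\Delta\gg\log N$, our upper and lower bounds differ by a factor $\sqrt{\Delta/\log N}$.

---

# Supplementary Materials

Throughout, $L=1$.

## A THE SMC FRAMEWORK

We verify Assumption B using the standard martingale of Del Moral (2004). Suppose $0<g_\theta(y_t\mid x_t)\le\bar g$ and put $U_t=g_\theta(y_t\mid x_t)/\bar g$. At time $t$, the bootstrap filter with multinomial resampling draws $N$ conditionally independent paths, with empirical measure $m_t$. It returns $\hat\pi(h)=m_T(U_Th)/m_T(U_T)$. Define, with expectation under the prior,
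$$h_t(x_{0:t})=E\Big[h\prod_{s\ge t}U_s\,\Big|\,x_{0:t}\Big],\qquad\Gamma_t(h)=m_t(h_t)\prod_{s<t}m_s(U_s).$$
Given the past, $m_t(h_t)$ has mean $m_{t-1}(h_{t-1})/m_{t-1}(U_{t-1})$. So $\Gamma_t(h)$ is a martingale with mean $w\pi_\theta(h)$, where $w=e^{l(\theta)}/\bar g^{T+1}$.

For $|h|\le1$, revealing the particles one at a time gives $N(T+1)$ martingale differences, each with conditional range at most $2/N$. By the Azuma–Hoeffding inequality,
$$P\big(\Gamma_T(h)-w\pi_\theta(h)>v\big)\le e^{-Nv^2/(2(T+1))}.$$
For $0<t\le2$, apply this to $\{\pm(h-\pi_\theta(h))-t\}/4$ with $v=wt/4$. This proves Assumption B with $n=Nw_0^2/(16(T+1))$, where $w_0=e^{l(\theta_0)-1}/\bar g^{T+1}$.

## B PROOF OF THEOREM 1

Call $\theta$ *admissible* if $l(\theta)\ge l(\theta_0)-1$. Put $\beta=5MG^2$ and $\tau=\eta\min(\rho,1)/200$. The definitions give
$$\rho^{-1}\le\frac{\sqrt{2b+\lambda}}b\le\sqrt{\lambda+2},\qquad\rho\le G/2,\qquad e^{-2\lambda}\le\tau.$$
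For a run at $\theta$, let $D=\{\|S_\theta\|\le G\}$ and
$$Z(u)=\pi_\theta(a_u)=e^{l(\theta+u)-l(\theta)},\qquad\bar Z(u)=\pi_\theta(\chi(a_u)\mathbf 1_D)\le Z(u).$$
Call the run *accurate* if $|\hat Z-\bar Z|\le\tau$ and $\|\nabla\hat Z-\nabla\bar Z\|\le\tau$ on the whole ball $\|u\|\le\rho$.

**Lemma 1.** *For all $\theta$ and $u$,*
$$\pi_\theta(a_u^q)\le e^{q(q-1)\|u\|^2/2}Z(qu).\tag{7}$$
*Fisher's identity holds everywhere, and for admissible $\theta$,*
$$\pi_\theta\big((1+\|S_\theta\|)\,\mathbf 1\{\|S_\theta\|>G/2\}\big)\le\tau.\tag{8}$$

**Lemma 2.** *Under (6), a run at an admissible $\theta$ is accurate with conditional probability at least $1-e^{-2\lambda}$.*

*Proof of Lemma 1.* The function $t\mapsto\log a_{tu}+t^2\|u\|^2/2$ is convex and vanishes at $0$, where its derivative is $u\cdot S_\theta$. Its value at $q$ is at least $q$ times its value at $1$. Exponentiating and integrating gives (7).

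Its value at $1$ is at least $u\cdot S_\theta$, so
$$\pi_\theta(e^{u\cdot S_\theta})\le\exp\{\|u\|^2/2+\sup l-l(\theta)\}.$$
Averaging over $u\sim N(0,I_d/2)$ yields
$$\pi_\theta(e^{\|S_\theta\|^2/4})\le2^{d/2}e^{\sup l-l(\theta)}.$$
This justifies differentiating $Z$ under the integral, which proves (2). Since $1+t\le2e^{t^2/8}$, the left side of (8) is at most $2e^{-G^2/32}2^{d/2}e^{\Delta+1}\le e^{-2\lambda}\le\tau$. ∎

*Proof of Lemma 2.* Let $h_u=\chi(a_u)\mathbf 1_D$ for $\|u\|\le\rho$. Then $0\le h_u\le2M$ and
$$\nabla h_u=\min(a_u,M^2/a_u)\,S_{\theta+u}\mathbf 1_D.$$
On $D$ we have $\|S_{\theta+u}\|\le2G$. The function $t\mapsto\min(e^t,M^2e^{-t})$ is bounded by $M$ and is $M$-Lipschitz. Hence $\|\nabla h_u\|\le2MG$, and both $h_u$ and $\nabla h_u$ are $\beta$-Lipschitz in $u$.

Take a $\tau/(4\beta)$-net of the ball with at most $(1+8\beta\rho/\tau)^d$ points, and a $1/2$-net of the unit sphere with at most $5^d$ points. The run is accurate if the sampling errors of $h_u$ and $e\cdot\nabla h_u$ are at most $\tau/4$ for all $u$ and $e$ in these nets. By Assumption B, this fails with probability at most
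$$2(1+5^d)(1+8\beta\rho/\tau)^d\exp\{-n\tau^2/(128M^2G^2)\}.$$
The logarithm of the prefactor is $O(d(b+\lambda))$. Also $\tau^{-2}=O(\lambda/\eta^2)$ and $M^2G^2=O(be^{6b}(d+\Delta+\lambda))$. So (6), with $C$ large, makes the bound at most $e^{-2\lambda}$. ∎

*Proof of Theorem 1.* Consider a pass through the algorithm that starts with $l(\theta)\ge l(\theta_0)$ and whose runs are accurate. We show that it either outputs an $\eta$-stationary point or increases $l$ by at least $\eta\rho/32$.

**Ascent.** By (8), $\hat Z(0)\ge1-2\tau\ge1/2$. Each move has length $s=\rho/I\le\eta/(8\beta)$, and all iterates lie in the ball. Since $\nabla\hat Z$ is $\beta$-Lipschitz there, a move from $u$ to $u^+$ with $\hat Z(u)\ge1/2$ gives
$$\hat Z(u^+)\ge\hat Z(u)+\frac{s\eta}4\hat Z(u)-\frac{\beta s^2}2\ge\Big(1+\frac{s\eta}8\Big)\hat Z(u).$$
By induction, every iterate has $Z(u)\ge\hat Z(u)-\tau\ge1-3\tau$, so $\theta+u$ is admissible. If all $I$ moves are made, then
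$$Z(u)\ge(1-3\tau)e^{\eta\rho/16}\ge e^{\eta\rho/16-6\tau}\ge e^{\eta\rho/32}.$$

**Checking.** The statistic in step 3 is the gradient at $0$ of (5) for the run at $\theta'$. By accuracy and (8), it is within $2\tau$ of $\nabla l(\theta')$. An output is therefore $\eta$-stationary, while a failed check implies
$$\|\nabla l(\theta')\|>\eta/2.\tag{9}$$

**Extrapolation.** We claim that (9) forces $Z(qu)\ge e^b$, which suffices because $b\ge\eta\rho/32$. Suppose $Z(qu)<e^b$, and put $\Xi=(q-1)b\ge\max(\lambda,b)$. By (7), $\pi_\theta(a_u^q)\le e^{3\Xi/2}$. Hence
$$\pi_\theta(a_u\mathbf 1\{a_u>M\})\le M^{1-q}e^{3\Xi/2}=e^{-3\Xi/2}.$$
Also $G\le8\sqrt{d+\Delta+2\Xi}\le12e^{\Xi/2}$.

Compare $Z(u)\nabla l(\theta')=\pi_\theta(a_uS_{\theta'})$ with $\nabla\bar Z(u)$. Outside $D$ we have $\|S_{\theta'}\|>G/2$, and $a_u\pi_\theta=Z(u)\pi_{\theta'}$. By (8) at $\theta'$, this region contributes at most $\tau Z(u)$ to the difference. Inside $D$ the integrands differ only where $a_u>M$. That region contributes at most $2Ge^{-3\Xi/2}\le24e^{-\lambda}\le\eta/100$.

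The stopping rule in step 2 and accuracy give $\|\nabla\bar Z(u)\|\le\eta Z(u)/4+2\tau$. Since $Z(u)\ge1/2$,
$$\|\nabla l(\theta')\|\le\eta/4+\tau+2(2\tau+\eta/100)<\eta/2.$$
This contradicts (9) and proves the claim.

**Counting.** The total gain is at most $\Delta$ and a pass uses at most two runs. While the runs are accurate, all simulation parameters are admissible, and the algorithm stops within $K_0=2+64\Delta/(\eta\rho)$ runs. By Lemma 2, a first inaccurate run occurs among these with probability at most $K_0e^{-2\lambda}\le\alpha$.

Finally, the right side of (6) is at most $e^{Cb+5\lambda}$. If $\log n\ge(C+5)\lambda$, then $b=\log n/(C+5)$ satisfies both (6) and $b\ge\lambda$. Since $e^\lambda\le(d\Delta/(\alpha\eta))^{16}$, the last assertion follows. ∎

## C HARD MODELS AND PROOF OF THEOREM 2

Let $F:\mathbb R^d\to\mathbb R$ be Lipschitz and bounded above by a known constant $\bar F$. Let $X_0\sim N(\theta,I_d)$ and $P(Y_0=1\mid X_0=x)=e^{F(x)-\bar F}$, and observe $y_0=1$. Any later states and observations are independent noise free of $\theta$.

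The complete-data score $x-\theta$ is $1$-Lipschitz. Up to a known constant,
$$l(\theta)=\log Ee^{F(\theta+\xi)},\qquad\xi\sim N(0,I_d).$$
With $\theta_0=0$, dominated convergence and Jensen's inequality give
$$\nabla l(\theta)=\pi_\theta(\nabla F),\qquad\sup l-l(0)\le\sup F-EF(\xi).\tag{10}$$
A draw $x$ tells the algorithm exactly the pair $(x,F(x))$.

We choose $F$ at random and bound the average success probability by $1/3$. Some fixed $F$ then violates validity. Coordinates on which $F$ does not depend carry no information, so a lower bound in one dimension holds in all higher ones.

**Lemma 3.** *Suppose $F$ is $\Lambda$-Lipschitz in a block $B$ of $m$ coordinates, and $s\ge\max(m,\Lambda^2)$. For $X\sim\pi_\theta$ or $X\sim N(\theta,I_d)$,*
$$P(\|X_B-\theta_B\|>8\sqrt s)\le e^{-4s}.$$

*Proof of Lemma 3.* Condition on the other coordinates. The density of $X_B-\theta_B$ is proportional to the standard normal density times $e^{H(\xi)}$, where $|H(\xi)|\le\Lambda\|\xi\|$. The normalising constant is at least $e^{-\Lambda\sqrt m}$ by Jensen's inequality. Using $\Lambda\|\xi\|\le2\Lambda^2+\|\xi\|^2/8$,
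$$Ee^{\|X_B-\theta_B\|^2/8}\le e^{\Lambda\sqrt m+2\Lambda^2}2^{m/2}\le e^{4s}.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* Put $m=\lceil C_0\log N\rceil\ge729$, $r=640\sqrt m$ and $J=\lfloor\Delta/(6\eta r)\rfloor\le N$. It suffices to prove $K\ge J$, so assume $J\ge1$.

**The model.** Split $x\in\mathbb R^{Jm}$ into blocks $x_1,\dots,x_J\in\mathbb R^m$. Note that $Jm\le C\Delta\sqrt{\log N}/\eta$. Draw $v_1,\dots,v_J$ independently and uniformly from the ball of radius $r$ in $\mathbb R^m$.

Let $\psi$ equal $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$, and be linear in between. Set $\psi_0=1$, $\psi_j=\psi(\|x_j-v_j\|/r)$ and
$$R_j=r+\|x_j\|-\|x_j-v_j\|\in[0,2r],\qquad F(x)=3\eta\sum_{j=1}^J\big(\psi_{j-1}R_j-\|x_j\|\big).$$
The $j$th summand is a convex combination of $-\|x_j\|$ and $r-\|x_j-v_j\|$. It is $1$-Lipschitz in $x_j$ and $8$-Lipschitz in $x_{j-1}$. So $F$ is $27\eta$-Lipschitz in each block, and Lemma 3 applies with $s=m$ and radius $8\sqrt m=r/80$. By (10), the gap is at most $3\eta J(r+\sqrt m)\le\Delta$.

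**Location of the stationary points.** Suppose $\|\theta_J-v_J\|>r/8$. Let $j$ be the first index with $\|\theta_j-v_j\|>r/8$, and let $e$ be the unit vector from $\theta_j$ to $v_j$.

With $\pi_\theta$-probability at least $1-2e^{-4m}$, block $j$ of $X$, and block $j-1$ if $j>1$, lie within $r/80$ of the corresponding blocks of $\theta$. Then $\psi_{j-1}=1$. The gradient of $F$ in block $j$ therefore points from $X_j$ to $v_j$ and has norm at least $3\eta$. Its cosine with $e$ is at least $9/11$. By (10),
$$\|\nabla l(\theta)\|\ge2.4\eta(1-2e^{-4m})-54\eta e^{-4m}>\eta.$$

**One block per run.** Suppose $K\le J-1$. Let $F_k$ be $F$ with $\psi_j$ replaced by $0$ for all $j\ge k$. It depends only on $v_1,\dots,v_k$ and satisfies the same Lipschitz bound.

Consider an auxiliary experiment in which run $k$ is answered using $F_k$. The parameter values chosen for run $k$ are then independent of $v_k,\dots,v_J$. The output is independent of $v_J$, and we treat it as a value chosen for run $J$.

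Call a value chosen for run $k$ *safe* if $\|\theta_j-v_j\|>0.6r$ for every $j\ge k$. By comparing volumes, each value is unsafe with probability at most $J(0.6)^m$.

At a safe value, Lemma 3 shows that
$$E_k=\{x:\|x_j-v_j\|>r/2\text{ for all }j\ge k\}$$
has probability at least $1-Je^{-4m}$ under the prior and under the smoothing distributions for both $F$ and $F_k$. Since $F=F_k$ on $E_k$, the two smoothing distributions have the same conditional law there. Each answer in the real experiment can thus be coupled with its auxiliary counterpart, with failure probability at most $Je^{-4m}$.

There are at most $NJ$ parameter values and $2NJ$ draws. Outside an event of probability at most $3N^3(0.6)^m$, which is below $1/3$ for large $C_0$, the experiments agree and the output is safe. A safe output is not $\eta$-stationary, so the algorithm is not valid. ∎

## D PROOF OF THEOREM 3

The hard model rises along a chain of overlapping cones placed on a random walk. Outside the cones, its gradient points back to the origin.

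Write $x=(z,w)\in\mathbb R\times\mathbb R^3$ and fix $J\ge1$. Let $v_0=0,v_1,\dots,v_J$ be a random walk with independent steps uniform on $\{\pm1/2\}^3$. Put $z_j=100j$ and $o_j=(z_j,v_j)$. For $1\le j\le J$, define
$$\gamma_j(x)=\max\Big\{\|w-v_{j-1}\|-1-\frac{z-z_{j-1}}{10},\;\;z_{j-1}-1-z,\;\;z-z_j-30\Big\}.$$
This function is convex and $2$-Lipschitz, and it is at most $-1$ at both $o_{j-1}$ and $o_j$. Points of $H_j\triangleq\{\gamma_j\le3\}$ satisfy
$$z\in\mathcal I_j\triangleq[z_{j-1}-4,\,z_j+33],\qquad\|w-v_{j-1}\|\le4+\frac{z-z_{j-1}}{10}\le18.\tag{11}$$
So $H_j$ has diameter at most $150$, and $\mathcal I_j\cap\mathcal I_k=\emptyset$ when $|j-k|\ge2$.

With $\omega(t)=600t_++600J(t-1)_+$, put
$$W_j(x)=300j-\|x-o_j\|,\qquad Q_0=W_0,\qquad Q_j=W_j-\omega(\gamma_j),\qquad Q=\max_{0\le j\le J}Q_j.$$
The function $Q$ is $2401J$-Lipschitz. Call $j$ *active* at $x$ if $Q_j(x)=Q(x)$. For $i<j$ we have $199\le W_j-W_i\le401J$, since consecutive points $o_j$ are within distance $101$. Consequently,
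$$j\ge1\text{ active at }x\ \Longrightarrow\ \gamma_j(x)\le2,\tag{12}$$
$$i\text{ active at }x\text{ and }j>i\ \Longrightarrow\ \gamma_j(x)\ge1/4.\tag{13}$$

**Lemma 4.** *If $\vartheta\notin H_J$, there is a unit vector $e$ such that $e\cdot\nabla Q\ge1/2$ almost everywhere on the ball $B$ of radius $1/20$ about $\vartheta$.*

*Proof of Lemma 4.* Let $\mathcal A$ be the set of indices active somewhere in $B$, with minimum $i$ and maximum $k$. By (12), $B\subset H_j$ for each $j\in\mathcal A\setminus\{0\}$. Hence $k<J$ and $\mathcal A\setminus\{0\}\subset\{k-1,k\}$. Fix $x^\ast\in B$ at which $i$ is active. Exactly one of two cases holds:

- (a) $\mathcal A\subset\{i,i+1\}$. Take $o=o_i$.
- (b) $i=0$ and $k\ge2$. Take $o=o_{k-1}$.

Let $e$ be the unit vector from $\vartheta$ to $o$. We first show that $e\cdot\nabla W_i\ge1/2$ on $B$.

In case (a), $\gamma_{i+1}(x^\ast)\ge1/4$ by (13), while $\gamma_{i+1}(o_i)\le-1$. So $\|x^\ast-o_i\|\ge5/8$ and $\|\vartheta-o_i\|>1/2$. This gives $e\cdot\nabla W_i\ge9/11$ on $B$.

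In case (b), suppose that $x^\ast=(z,w)$ has $z\le z_{k-1}+30$. Since $x^\ast\in H_k$, (11) gives $z\ge z_{k-1}-4$ and $\|w-v_{k-2}\|\le8$. Then $\gamma_{k-1}(x^\ast)\le0$, contrary to (13). Every point of $B$ therefore has $h\triangleq z-z_{k-1}\ge29$. By (11), it also has $\|w-v_{k-1}\|\le h/4$, and so $\|w\|\le z/4$. Both $e$ and $\nabla W_0=-x/\|x\|$ are thus within $15^\circ$ of the negative $z$-axis, and their inner product exceeds $1/2$.

Now let $j\in\mathcal A\setminus\{0\}$. In both cases $\gamma_j(o)\le-1$, and $\|o-\vartheta\|\le150$ because both points lie in $H_j$. At almost every $x\in B$ with $\gamma_j(x)>0$, convexity gives
$$\nabla\gamma_j(x)\cdot(o-\vartheta)\le\gamma_j(o)-\gamma_j(x)+2\|x-\vartheta\|\le-1/2.$$
There, the derivative of $-\omega(\gamma_j)$ along $e$ is at least $600/300=2$. Where $\gamma_j<0$ it is zero, and $\{\gamma_j=0\}$ is a null set.

It follows that $e\cdot\nabla Q_i\ge1/2$ almost everywhere on $B$. For $j\in\mathcal A$ with $j>i$, (13) at $x^\ast$ gives $\gamma_j>0$ throughout $B$, so $e\cdot\nabla Q_j\ge2-1$. Finally, at almost every point $\nabla Q=\nabla Q_j$ for an active $j$. ∎

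*Proof of Theorem 3.* Put $s=C_0(\Delta+\log N)$, $r=160\sqrt s$ and $J=\lfloor\Delta/(906\eta r)\rfloor\le N$. We may assume $J\ge1$. It suffices to show that $K+1\le cJ$ is impossible for a small $c$.

**The model.** Let $F(x)=3\eta r\,Q(x/r)$. Since $-\|x\|\le Q(x)\le300J$, (10) bounds the gap by $900\eta rJ+6\eta\le\Delta$. The Lipschitz constant of $F$ is at most $7203\eta J\le8\Delta/r\le\sqrt s$.

By Lemma 3, each draw lies within $8\sqrt s=r/20$ of $\theta$, except with probability $e^{-4s}$. Since $e^{-s}\le1/N\le\eta/2$, Lemma 4 and (10) give
$$\|\nabla l(\theta)\|\ge1.5\eta-(1.5\eta+\sqrt s)e^{-4s}>\eta\qquad\text{whenever }\theta/r\notin H_J.$$
Let $\iota(\theta)$ be the largest $j$ with $\theta/r\in H_j$, or $0$ if there is none. A successful output must have $\iota=J$.

**Local answers.** Condition every draw to lie within $r/20$ of its parameter value. This changes the success probability by at most $2NKe^{-4s}\le1/12$. Generate the conditioned draws by rejection sampling on the ball, from random numbers fixed in advance, and fix the algorithm's own random numbers too. The answer at $\theta$ is now determined by the values of $F$ on that ball.

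Let $F_k(x)=3\eta r\max_{j<k}Q_j(x/r)$, which depends only on $v_0,\dots,v_{k-1}$. By (12), $F$ and $F_k$ give the same answer whenever $\iota(\theta)<k$.

**Few indices are skipped.** Let $\theta^1,\dots,\theta^{K+1}$ be the chosen values, the last being the output. For $1\le k\le J$, let $E_k$ be the event that some value has $\iota\ge k$ and the first such value has $\iota>k$. Writing $z(\theta)$ for the first coordinate of $\theta/r$, define
$$\varphi_k(\theta)=\sum_{j>k}(j-k)^{-3/2}\,\mathbf 1\{z(\theta)\in\mathcal I_j\},\qquad V_k=\sum_{t=1}^{K+1}\varphi_k(\theta^t).$$
Each $z$ lies in at most two intervals $\mathcal I_j$, so $\sum_kV_k\le6(K+1)$.

A simple random walk of $i$ steps puts mass at most $i^{-1/2}$ on any point. Apply this to the three coordinates of $v_{j-1}-v_{k-1}$ and use (11). With $C_1=37^3$, every fixed $\theta$ satisfies
$$P\big(\iota(\theta)>k\mid v_0,\dots,v_{k-1}\big)\le C_1\varphi_k(\theta).\tag{14}$$

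Run the algorithm on $F_k$ with the same random numbers, obtaining values $\tilde\theta^t$. They are independent of the steps of the walk after $v_{k-1}$. They agree with the $\theta^t$ up to and including the first value with $\iota\ge k$. Hence, for any $\zeta>0$, on $E_k\cap\{V_k\le\zeta\}$ there is a $t$ with
$$\iota(\tilde\theta^t)>k\qquad\text{and}\qquad\sum_{t'\le t}\varphi_k(\tilde\theta^{t'})\le\zeta.$$
Condition on the random numbers and on $v_0,\dots,v_{k-1}$, which fixes all the $\tilde\theta^t$. By (14) and a union bound, this event has probability at most $C_1\zeta$. Markov's inequality then gives
$$P(E_k)\le C_1\zeta+EV_k/\zeta.$$

If the output has $\iota=J$, then for each $k$ either $E_k$ occurs or $k$ is one of the $K+1$ numbers $\iota(\theta^t)$. Therefore
$$J\,P\big(\iota(\theta^{K+1})=J\big)\le K+1+\sum_{k=1}^JP(E_k)\le C_1\zeta J+(1+6/\zeta)(K+1).$$
Take $\zeta=1/(8C_1)$. If $K+1\le cJ$ with $c$ small, the probability on the left is at most $1/4$. Adding the $1/12$ from the conditioning, the algorithm succeeds with probability at most $1/3$, so it is not valid. ∎
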